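\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{One Audit per Period Suffices in Large Benefits Programs\\ with Patient Users and Mean-Reverting Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A benefits program may have millions of users and the capacity to audit only a few. Jalota, Tsao and Pavone showed that a budget independent of the number $n$ of users can limit misreporting fraud, provided that the administrator observes each user's mixed strategy. If only reports are observed and types are independent, this is impossible in a single period. We show that it becomes possible when claims recur.

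Let users be strategic and risk neutral, with a known discount factor $\delta$. Suppose that entitlements revert, on a known time scale $H$, to a common level that is unknown and may drift but stays a known margin below the largest benefit. Then an administrator who commits to \emph{one audit per period}, with any fixed positive fine, holds excess payments and misreports per user and period to $O(\sqrt{H(1-\delta)})$. This holds in \emph{every} Nash equilibrium, uniformly over all $n$ above a constant. In the worst case, a budget as large as a small multiple of $n\sqrt{(1-\delta)/H}$ cannot improve this rate, even with a known prior. We also find the exact budget needed against known coalitions with side payments. Finally, when some users are always honest and claims are filed in sequence, we show that the optimal rate for large $n$ is higher by a factor of order $\sqrt{\log n}$, until it reaches a constant.
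\end{abstract}

\section{Introduction}

Transit subsidies, food assistance and similar programs pay users according to circumstances that the users report themselves. An administrator can check a report by auditing it, but fines are capped and auditors are scarce. How fast must the audit budget grow with the program if misreporting is to stay rare?

\citet{jtp} gave a striking answer: it need not grow at all. In their audit game, less than the cost of one audit supports an equilibrium with limited fraud among any number of users. Their solution concept lets the administrator observe each user's probability of lying, so a user who lies more attracts the entire budget. If the administrator sees only reports, a liar looks like one of the many users who are entitled to the same claim. A fixed budget then has a vanishing effect on a large population (Proposition~\ref{prop:static}).

Benefits, however, are claimed month after month, and a record of claims says something about the strategy behind it. Three obstacles stand in the way of using this record. First, the administrator may not know what an honest record looks like, since needs move with the economy. Second, a plausible record can consist entirely of lies. Third, if all users cheat together, a single auditor cannot punish them all. This paper overcomes the three obstacles at once. We keep the stage game of \citet{jtp}: the administrator chooses only whom to audit, and cannot refuse an unaudited claim, exclude a user or raise the fine.

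\textbf{Our Contributions:} Let $r=1-\delta$, let $k$ be the fine, and scale the range of benefits to one. Our upper bounds assume risk-neutral users whose entitlements revert on a time scale $H$ to a common level bounded away from the largest benefit (Assumption~\ref{as:main}). They also require $n$ to exceed a threshold that does not depend on $r$ or $H$.

\begin{enumerate}
\item \emph{Deterrence with One Auditor:} We give a policy with one audit per period under which every Nash equilibrium among strategic users has fraud and misreporting rates $O(\sqrt{rH})$ (Theorem~\ref{thm:main}). The bound does not depend on $n$, and the policy does not use the type distribution. The administrator commits to the policy. With independent, identically distributed types and public records, two audits support the same bound in some equilibrium without commitment (Proposition~\ref{prop:nocommit}).

\item \emph{Exact Budget against Coalitions:} Known coalitions of up to $\ell$ users that share information and money are held to the same bound by $\lceil \ell/(1+k)\rceil$ audits. With fewer audits, fraud can stay bounded away from zero at every discount factor. If the coalitions are hidden, at most one further audit supports the bound in some equilibrium (Theorem~\ref{thm:coal}).

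\item \emph{The Price of Honest Users:} If some users always tell the truth, strategic users can hide among those whose needs happen to be high. With sequential filing, small $rH$ and $n\ge r^{-2}$, the optimal worst-case fraud rate with one audit is $\Theta(\min\{1,\sqrt{rH\log n}\})$ (Theorem~\ref{thm:honest}). One auditor then keeps fraud below any fixed tolerance in a population exponential in $1/(rH)$.

\item \emph{Optimality and Cost Effectiveness:} Unless a fraction of order $\sqrt{r/H}$ of all users is audited each period, no policy improves the worst-case rate $\sqrt{rH}$, even if it knows the prior and selects the equilibrium (Theorem~\ref{thm:lower}). With independent, identically distributed types, costly audits and $n\ge r^{-1/2}$, one audit per period minimizes total cost over all budgets up to a constant factor (Corollary~\ref{cor:cost}).
\end{enumerate}

All proofs are in the appendix.

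\section{Related Literature}

Costly verification goes back to \citet{townsend} and \citet{bs}, and \citet{blocki} study the computation of audit policies. The closest work is \citet{jtp}, from which we take the payoffs and the definition of fraud. In their model users publicly commit and the administrator responds. We let the administrator commit and evaluate the worst equilibrium, as do \citet{das}. The latter compute optimal policies for a continuum of users and learn them online, with users playing a one-period equilibrium in each round.

Repetition is known to stretch an audit budget. \citet{greenberg} and \citet{harrington} threaten those who are caught with more frequent audits. A small fraction of the population can then be audited, but the patience required grows as that fraction shrinks. \citet{solan} design optimal dynamic monitoring for a principal who cannot monitor every agent. \citet{dai} allocate a resource repeatedly among $n$ agents with arbitrary unknown distributions, using exclusion and $O(n^3\log T)$ audits over $T$ rounds. We assume more about the types and less about the sanctions, and obtain a guarantee in which neither the budget nor the patience depends on $n$. We know of no earlier guarantee of this kind for unobserved strategies.

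Our policy draws on several existing ideas. Quotas on reports are due to \citet{js}. They have been developed for Markov types \citep{et}, discounting \citep{frankel} and finite samples \citep{bk}. These mechanisms set the quota from a prior and can enforce it directly. Keeping a sender with type-independent preferences indifferent through continuation payoffs appears in \citet{ms}. Judging agents against their peers is yardstick competition \citep{shleifer}, which \citet{yin} use to dispense with a prior. That a priority order lets scarce sanctions deter many \emph{visible} violations is shown by \citet{kk} and \citet{kapon}. The statistic we track is a discounted cumulative sum in the sense of \citet{page}. What is new is that one audit can set the quota, enforce it, and make users fill it almost truthfully.

On the technical side, we handle dependent types with perturbed test functions \citep{kushner}. Our main lower bound compares the variation that incentives require of continuation payoffs with the variation available, as \citet{ht} and \citet{sw} do for repeated games.

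\section{Model and Preliminaries}

\subsection{Audit Game Parameters}

There are $n$ users, a finite type set $\mathcal S$ and a benefit function $f:\mathcal S\to\mathbb R_{\ge0}$, scaled so that $f_{\max}-f_{\min}=1$. An audit costs $c\ge 0$ and reveals one user's current type. The fine is $k>0$. The \emph{headroom} of a type is $x(m)=f_{\max}-f(m)\in[0,1]$. Fix a top type $m^+$ with headroom $0$ and a bottom type $m^-$ with headroom $1$. Let $\gamma$ be the smallest positive number of the form $x(m)$ or $1-x(m)$.

Periods are $t=0,1,\dots$, and the discount factor is $\delta=1-r\in(0,1)$. At the start of each period Nature draws the types $m_{it}$, and possibly other signals, from a finite set. These draws do not depend on play. Let $\G_t$ be generated by the draws through period $t$, and write $x_{it}=x(m_{it})$.

\begin{assumption}[Reversion to a Common Level]\label{as:main}
There are constants $H\ge1$ and $g\in(0,1]$, known to the administrator, and a $\G_t$-adapted process $\mu_t\in[g,1]$ such that, for all $i$ and $t$,
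\[
\Big|\,\E\Big[\sum_{\tau\ge t}\delta^{\tau-t}(x_{i\tau}-\mu_\tau)\,\Big|\,\G_t\Big]\Big|\le H .
\]
\end{assumption}

The administrator need not know $\mu_t$ or the law of the types, and types may be correlated across users. Our bounds use the constant
\[
\kappa=6(1+k/\gamma)/g .
\]

\begin{example}[Drifting Prior]
An arbitrary process selects a distribution $q_t$ with mean headroom at least $g$, and each type is then drawn afresh from $q_t$. Assumption~\ref{as:main} holds with $H=1$, even if users know the whole sequence $(q_t)$ in advance.
\end{example}

\begin{example}[Persistent Needs]
In each period a user redraws her type from a fixed distribution with probability $1/H$ and otherwise keeps it, as when commuting costs change only after a move. Assumption~\ref{as:main} holds with this $H$ if the mean headroom is at least $g$.
\end{example}

Our lower bounds use the following instance.

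\begin{definition}[Block Model]
Fix a distribution $q$ with $q_0:=\min\{q(m^+),q(m^-)\}>0$ and mean headroom $\mu$. Time is divided into blocks of $h$ periods. At the start of each block every user independently and privately draws a type from $q$, which she keeps for that block. There are no other signals.
\end{definition}

The block model satisfies Assumption~\ref{as:main} with $H=h$ and $g=\mu$.

\subsection{Player Strategies and Payoffs}

In each period the users simultaneously send reports $s_{it}\in\mathcal S$. The administrator then audits at most $B$ of them, and $a_{it}\in\{0,1\}$ indicates an audit of user $i$. A detected lie costs the user the fine and any excess claimed:
\[
K_{it}=\one[s_{it}\ne m_{it}]\big(k+[f(s_{it})-f(m_{it})]_+\big)\le 1+k .
\]
User $i$ receives $u_{it}=f(s_{it})-a_{it}K_{it}$, and the administrator receives $-\sum_i(u_{it}+c\,a_{it})$. The user's \emph{rent} is
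\[
v_{it}=u_{it}-f(m_{it})=x_{it}-x(s_{it})-a_{it}K_{it}.
\]
She maximizes $\E\sum_t\delta^tv_{it}$. A truthful report always yields rent zero.

A \emph{policy} chooses audits and announcements, possibly at random, from the reports and audit results so far. A user has perfect recall and observes her own type, her own audits and the announcements. She may also observe any specified part of $\G_t$ and of past play.

\subsection{Misreporting Fraud as Excess Payments}

\begin{definition}[Fraud, Misreporting and Audit Rates]
For a policy and a strategy profile, let
\[
\Phi=\frac rn\,\E\sum_{i,t}\delta^t[v_{it}]_+,\qquad
\Psi=\frac rn\,\E\sum_{i,t}\delta^t\one[s_{it}\ne m_{it}],\qquad
\rho=\frac rn\,\E\sum_{i,t}\delta^ta_{it}.
\]
\end{definition}

The fraud rate $\Phi$ averages the excess payments of \citet{jtp} over users and time. An underpayment in one period does not cancel an overpayment in another.

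\subsection{Equilibrium Notions}

Except in Section~\ref{sec:nocommit}, the administrator commits to a policy, and \emph{equilibrium} means Nash equilibrium among the users. A bound on all such equilibria covers every refinement. We use the standard fact that a discounted game with bounded stage payoffs, perfect recall, and finitely many players, actions and chance outcomes per period has a Nash equilibrium \citep{fl}. All the policies we construct induce such games.

\subsection{Discussion of Modeling Assumptions}

Repetition is needed once strategies are unobserved.

\begin{proposition}[One Period Is Not Enough]\label{prop:static}
Consider a single period of the block model. Under any audit rule with at most $B$ audits, if users best respond, their total expected rent is at least $n\mu-(1+k)B/q_0$.
\end{proposition}

Without any auditor the total rent is $n\mu$, so $o(n)$ audits prevent a vanishing share of it.

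Our upper bounds rely on linear utility and on a common discount factor known to the administrator. The constants are not optimized, and the bounds are informative only when $rH$ is small. Users may also occasionally choose to claim less than their entitlement in order to preserve future rents. Such reports are counted in $\Psi$, and Theorem~\ref{thm:honest} shows that a bound independent of $n$ is impossible without them.

\section{Equilibrium Analysis: One Audit per Period}

\subsection{Main Results}

The administrator keeps a \emph{debt} $d_{it}$ for each user. The debt is only a bookkeeping entry and is never collected.

\begin{definition}[Ledger Policy]\label{def:ledger}
Fix a limit $W\ge 8\sqrt{H/r}$ such that $\eps:=3rW/g\le1$. Initially $d_{i0}=0$. User $i$ \emph{overdraws} in period $t$ if $d_{it}-x(s_{it})>W$.
\begin{enumerate}
\item As long as nobody has overdrawn, the administrator holds a \emph{spot check} after the reports. It audits a uniformly random user $I_t$, announces her true headroom $\hat x_t$, and sets
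\begin{equation}\label{eq:debt}
d_{i,t+1}=\delta^{-1}\big[d_{it}-x(s_{it})+(1-\eps)\hat x_t\big]_+\qquad\text{for all } i.
\end{equation}
\item In the first period with an overdraft, the lowest-indexed user who overdraws becomes \emph{watched}. The administrator announces that the ledger has stopped. From that period on it audits her and nobody else.
\end{enumerate}
\end{definition}

Thus a debt rises when a user claims more than the verified entitlement of a random peer, plus a small allowance. Debts accrue interest at the users' own rate.

\begin{theorem}[One Audit Suffices]\label{thm:main}
Suppose Assumption~\ref{as:main} holds and $n\ge\kappa$. Under the ledger policy with $W=8\sqrt{H/r}$, an equilibrium exists, and every equilibrium satisfies
\begin{equation}\label{eq:main}
\Phi+k\Psi\le 8\kappa\sqrt{rH}.
\end{equation}
\end{theorem}

If the prescribed $W$ gives $\eps>1$, then $\kappa rW>1+k$, and the bound holds under any policy. The same is true of our other upper bounds, so we assume $\eps\le1$ throughout.

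\subsection{Key Ideas for Establishing Theorem~\ref{thm:main}}

For the analysis, draw $I_t$ in every period, even after the ledger stops. The sequence $(\hat x_t)$ then does not depend on anyone's strategy. Let $\F_t$ be generated by $\G_t$, all the users' private random seeds, and the administrator's coins from periods before $t$. Under any strategies, the period-$t$ reports and debts are $\F_t$-measurable, and $I_t$ is independent of $\F_t$. Define the \emph{book value}
\[
V_{it}=\E\Big[\sum_{\tau\ge t}\delta^{\tau-t}\big(x_{i\tau}-(1-\eps)\hat x_\tau\big)\,\Big|\,\F_t\Big]-d_{it}.
\]

\emph{Ingredient (i):} The book value, less expected penalties, bounds what a user can earn without overdrawing. It is large even at the debt limit, and a watched user forfeits it.

\begin{lemma}[Book Value]\label{lem:book}
Suppose $d_{it}\le W+1$.
\begin{enumerate}
\item[(a)] $V_{it}\ge 3W/2$.
\item[(b)] If user $i$ does not overdraw in period $t$ and the spot check is held, then $d_{i,t+1}\le W+1$ and
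\[
\E[v_{it}+\delta V_{i,t+1}\mid\F_t]\le V_{it}-K_{it}/n,
\]
with equality if $x(s_{it})\le d_{it}$.
\end{enumerate}
Moreover, a report that is audited with probability at least $1/(1+k)$ yields expected rent at most zero.
\end{lemma}

\emph{Ingredient (ii):} The whole book value can be collected with few lies. We say that a user \emph{paces} if, while the ledger runs, she reports
\[
s_{it}=\begin{cases}m^+&\text{if } d_{it}-x_{it}<0,\\ m^-&\text{if } d_{it}-x_{it}>W,\\ m_{it}&\text{otherwise,}\end{cases}
\]
and she reports $m^+$ in all periods after it has stopped.

\begin{lemma}[Pacing]\label{lem:pace}
Suppose the ledger is running at the start of period $t$, $d_{it}\le W+1$, and user $i$ paces from then on. Then she never overdraws. Whatever the others do, provided that she is never watched,
\[
\E\Big[\sum_{\tau\ge t}\delta^{\tau-t}v_{i\tau}\,\Big|\,\F_t\Big]\ge V_{it}-\kappa W/n .
\]
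\end{lemma}

These lemmas imply that nobody wants to be the first to overdraw, so nobody overdraws. Each user then earns at most her book value minus $1/n$ times her total exposure $\E\sum_t\delta^tK_{it}$. By pacing she could earn the same book value minus $\kappa W/n$. The book values cancel exactly, and then so does the factor $1/n$. This is why the bound does not depend on the population.

\subsection{Discussion}

\begin{remark}[Three Uses of One Audit]
The spot check supplies a benchmark that users cannot manipulate. It also makes a user prefer the more truthful of two equally lucrative records. Finally, the same audit can be redirected to the first user who overdraws, a threat that uses no capacity in equilibrium. These three uses answer the three obstacles in the introduction.
\end{remark}

\begin{remark}[Strength of Incentives]
The incentive against being the first to overdraw is at least $W/2$ for every $n\ge\kappa$. It alone limits the average \emph{net} rent per period to $\eps$, because $\frac1n\sum_iV_{i0}\le\eps/r$. The incentive to be truthful within the limit is only of order $1/n$, so the bound on gross fraud relies on exact optimization. If a lie also carries a direct cost $\lambda K_{it}$, where $\lambda\ge0$ and $\lambda+1/n\le1/\kappa$, the same proof applies with $\lambda+1/n$ in place of $1/n$.
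\end{remark}

\section{Equilibrium Analysis: Coalitions, Honest Users and Commitment}

\subsection{Extension to User Coalitions}

Partition the users into coalitions of size at most $\ell$. Each coalition is a single player that pools its members' information and maximizes the sum of their payoffs. Correlated lies and side payments are therefore allowed.

\begin{theorem}[Budget against Coalitions]\label{thm:coal}
Let $B_\ell=\lceil\ell/(1+k)\rceil$, and suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(a)] If the administrator knows the partition and $n\ge\kappa$, there is a policy with $B_\ell$ audits per period under which an equilibrium exists and every equilibrium satisfies \eqref{eq:main}.
\item[(b)] Consider the block model with two types, $h=1$ and all coalitions of size $\ell$. If $B<B_\ell$, then for every $\delta$, every policy and every equilibrium,
\[
\Phi\ge\mu\big(1-(1+k)B/\ell\big)>0 .
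\]
\item[(c)] If $n\ge\kappa\ell$, there is a single policy with at most $B_\ell+1$ audits per period under which, for every partition, some equilibrium satisfies \eqref{eq:main}.
\end{enumerate}
\end{theorem}

For a benefit range $\Delta$, the threshold is $\lceil\ell\Delta/(k+\Delta)\rceil$. Before rounding, this is $\ell$ times the budget that \citet{jtp} show to be sufficient without coalitions, measured in audits. Their coalition theorem concerns two types, independent randomization and no side payments.

\subsection{Extension to Honest Users}

Now let Nature mark an arbitrary random set of users as \emph{honest} in period $0$. Honest users always report truthfully. Each user knows her own status, and the administrator does not. We say that \emph{filing is sequential} if users report in index order within each period and the administrator can make announcements between reports. The ledger policy then tells each user whether anyone has overdrawn so far.

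\begin{theorem}[Honest Users]\label{thm:honest}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as:main} holds, $n\ge\kappa$ and filing is sequential. Under the ledger policy with $W=8\sqrt{(H/r)\ln(n/r)}$, an equilibrium exists, and every equilibrium satisfies
\[
\Phi+k\Psi\le9\kappa\sqrt{rH\ln(n/r)} .
\]
\item[(b)] Consider the block model with $\sqrt{rh}\le q_0/(64(1+k))$ and $1\le B\le nr^2$, under either timing. Let each user be honest with probability $1/2$, independently and privately. Then for every policy and every equilibrium,
\[
\Phi\ge\frac{q_0}{128}\min\Big\{1,\sqrt{rh\ln(n/B)}\Big\}.
\]
If all users are strategic, the same bound holds in every equilibrium in which no user ever claims less than her entitlement.
\end{enumerate}
\end{theorem}

For $B=1$ and $n\ge r^{-2}$ we have $\ln(n/r)\le\frac32\ln n$. Since also $\Phi\le1$, the two bounds match up to a constant factor.

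\subsection{Extension to an Administrator without Commitment}\label{sec:nocommit}

The administrator of \citet{jtp} best responds to the users. A fixed budget can also support low fraud when neither side commits, although we no longer bound every equilibrium.

\begin{proposition}[No Commitment]\label{prop:nocommit}
Consider the block model with $h=1$ and $B=2$. Let the administrator be a player with discount factor $\delta$. Suppose that reports, audits and audit results are public, and that a public randomization device is available. There are $r_0>0$ and $n_0$, depending only on $(f,q,k,c)$, such that for $r\le r_0$ and $n\ge n_0$ some perfect Bayesian equilibrium has $\Phi+k\Psi\le8\kappa\sqrt r$.
\end{proposition}

\section{Comparison of the Ledger Policy to Larger Budgets}

We return to strategic users without coalitions and ask what further audits could achieve. The next bound allows any budget, full knowledge of the prior, and the administrator's favorite equilibrium.

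\begin{theorem}[Trade-off between Fraud and Audits]\label{thm:lower}
In the block model with $rh\le1/4$, every equilibrium of every policy satisfies
\[
\Phi+h\rho\ge c_0\sqrt{rh},\qquad\text{where } c_0=\frac{q_0^2}{500(1+k)} .
\]
\end{theorem}

Every policy has $\rho\le B/n$, and the ledger policy has $\rho=1/n$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give the following.

\begin{corollary}[Cost Comparison]\label{cor:cost}
Consider the block model with $rh\le1/4$.
\begin{enumerate}
\item[(a)] If $B\le\frac12c_0n\sqrt{r/h}$, every equilibrium of every policy has $\Phi\ge\frac12c_0\sqrt{rh}$.
\item[(b)] Let $h=1$, $c>0$ and $n\ge\max\{\kappa,r^{-1/2}\}$. The total cost $\Phi+c\rho$ is at most $(8\kappa+c)\sqrt r$ in every equilibrium of the ledger policy. It is at least $\min\{1,c\}\,c_0\sqrt r$ in every equilibrium of every policy, whatever its budget.
\end{enumerate}
\end{corollary}

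In this model the first audit lowers the fraud rate from a constant to order $\sqrt{rh}$. Further audits gain at most a constant factor until their number reaches order $n\sqrt{r/h}$.

\section{Conclusion and Future Work}

When claims recur, users are patient and strategic, and needs revert to a common level, an audit budget need not grow with the program. The administrator needs neither to observe strategies nor to know the prior. The required budget is set by the size of the largest coalition, and the remaining fraud is set by the persistence of private information relative to the users' horizon.

Several questions remain. The ledger uses the users' discount factor, and we do not know what is achievable when discount factors are private or users are risk averse. Against hidden coalitions we obtain one good equilibrium, and the budget needed to control all equilibria is open. It would also be useful to allow audits that make mistakes.

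\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:static}}

Type $m^+$ obtains $f_{\max}$ by telling the truth, so she sends only reports with benefit $f_{\max}$. User $i$ can use the strategy of type $m^+$ whatever her true type. Since types are independent and private, she is then audited with probability $\PP(a_i=1\mid m_i=m^+)\le\E[a_i]/q_0$. Her expected rent is therefore at least $\mu-(1+k)\E[a_i]/q_0$. Sum over $i$ and use $\sum_ia_i\le B$. \qed

\subsection{Proof of Lemma~\ref{lem:book}}

We first record some facts that are also used later. The conditions $W^2\ge64H/r$ and $rW\le g/3$ imply
\begin{equation}\label{eq:param}
W\ge8H\ge8,\qquad r(W+1)\le2rW\le\eps\le1 .
\end{equation}
Fix a user $i$ and define
\[
z_t=(1-\eps)\hat x_t+\eps\mu_t-x_{it},\qquad
Z_t=\E\Big[\sum_{\tau\ge t}\delta^{\tau-t}z_\tau\,\Big|\,\F_t\Big].
\]
We have $z_t=(1-\eps)(\hat x_t-\mu_t)-(x_{it}-\mu_t)$. The seeds and coins are independent of Nature's draws, and each $I_\tau$ is uniform. Assumption~\ref{as:main} and the identity $Z_t=\E[z_t+\delta Z_{t+1}\mid\F_t]$ thus give
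\begin{equation}\label{eq:Z}
|z_t|\le1,\qquad |Z_t|\le2H,\qquad
\big|\E[z_t+Z_{t+1}-Z_t\mid\F_t]\big|=r\big|\E[Z_{t+1}\mid\F_t]\big|\le2rH .
\end{equation}

For (a), note that $x_{i\tau}-(1-\eps)\hat x_\tau=\eps\mu_\tau-z_\tau$. Hence
\[
V_{it}\ge\eps g/r-2H-(W+1)=2W-2H-1\ge3W/2 .
\]

For (b), the absence of an overdraft gives $\delta d_{i,t+1}\le W+1-\eps\le\delta(W+1)$. By the definitions of $v$ and $V$,
\[
\E[v_{it}+\delta V_{i,t+1}\mid\F_t]-V_{it}
=\E\big[d_{it}-x(s_{it})+(1-\eps)\hat x_t-\delta d_{i,t+1}\,\big|\,\F_t\big]-K_{it}/n .
\]
By \eqref{eq:debt}, the quantity inside the last expectation is at most zero, and it equals zero if $x(s_{it})\le d_{it}$.

Finally, consider a lie with $y=f(s)-f(m)\le1$ that is audited with probability at least $1/(1+k)$. Its expected rent is at most $[y]_+-(k+[y]_+)/(1+k)\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:pace}}

Drop the index $i$. If $d_\tau\in[0,W+1]$, the pacing report satisfies $0\le d_\tau-x(s_\tau)\le W$. By induction, the user never overdraws and Lemma~\ref{lem:book}(b) holds with equality.

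If the ledger stops and she is not watched, she is not audited in that period and receives $f_{\max}$ afterwards. On every sample path this is at least what she would receive if the ledger ran forever. So we may assume that it does. Summing the equalities of Lemma~\ref{lem:book}(b) shows that her expected rent is $V_t-\frac1n\E[\sum_{\tau\ge t}\delta^{\tau-t}K_\tau\mid\F_t]$.

Let $p_\tau=x(s_\tau)-x_\tau$. She falsely reports $m^+$ only when $x_\tau>0$, and $m^-$ only when $x_\tau<1$. Each lie thus has $|p_\tau|\ge\gamma$, which gives $K_\tau\le(1+k/\gamma)|p_\tau|$. It remains to prove that
\begin{equation}\label{eq:push}
P:=\E\Big[\sum_{\tau\ge t}\delta^{\tau-t}|p_\tau|\,\Big|\,\F_t\Big]\le 6W/g .
\end{equation}

The positive part in \eqref{eq:debt} never binds, so
\[
D_\tau:=d_{\tau+1}-d_\tau=(1-\eps)\hat x_\tau-x(s_\tau)+rd_{\tau+1}=z_\tau-p_\tau+e_\tau,
\]
where $e_\tau=rd_{\tau+1}-\eps\mu_\tau$. By \eqref{eq:param}, $|e_\tau|\le\eps$ and $|D_\tau|\le2$. Put $y_\tau=d_\tau-(W+1)/2$, so that $2|y_\tau|\le W+1$. We have $p_\tau>0$ only if $d_\tau>W$, and $p_\tau<0$ only if $d_\tau<1$. Hence $2y_\tau p_\tau\ge(W-1)|p_\tau|$.

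Let $L_\tau=y_\tau^2+2y_\tau Z_\tau$. Then
\[
L_{\tau+1}-L_\tau=2y_\tau(z_\tau+Z_{\tau+1}-Z_\tau)-2y_\tau p_\tau+2y_\tau e_\tau+D_\tau^2+2D_\tau Z_{\tau+1},
\]
and \eqref{eq:Z} yields
\begin{equation}\label{eq:drift}
\E[L_{\tau+1}-L_\tau\mid\F_\tau]\le-(W-1)|p_\tau|+(W+1)(\eps+2rH)+12H .
\end{equation}
Since $L_\tau=(y_\tau+Z_\tau)^2-Z_\tau^2$, it lies in $[-(W/4)^2,(13W/16)^2]$, an interval of length less than $W^2$. Therefore
\[
\sum_{\tau\ge t}\delta^{\tau-t}(L_{\tau+1}-L_\tau)=r\sum_{\tau\ge t}\delta^{\tau-t}L_{\tau+1}-L_t\ge-W^2 .
\]
Sum \eqref{eq:drift} with weights $\delta^{\tau-t}$ to obtain
\[
(W-1)P\le W^2+(W+1)\Big(\frac{3W}g+2H\Big)+\frac{12H}r
\le\frac{W^2}g\Big(1+\frac98\cdot\frac{13}4+\frac3{16}\Big)\le\frac{5W^2}g .
\]
As $W-1\ge7W/8$, this proves \eqref{eq:push}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:coal}(a)}\label{pf:main}

Use the ledger policy with $W=8\sqrt{H/r}$ and one change: at the first overdraft, the whole coalition $C$ of the lowest-indexed overdrawing user becomes watched. From that period on, the administrator audits $\min\{B_\ell,|C|\}$ uniformly random members of $C$. Each member is audited with probability at least $1/(1+k)$, so her expected rent is at most zero. For $\ell=1$ this is Definition~\ref{def:ledger}. An equilibrium exists, and we fix one.

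\emph{Step 1: almost surely, nobody overdraws.} Suppose otherwise. Let $t$ be the first period in which an overdraft has positive probability. Let $i$ be the lowest index for which the event $A=\{i\text{ overdraws in period }t\}$ has positive probability, and let $C$ be her coalition. On $A$, the coalition $C$ is almost surely the one that becomes watched. Its expected rent from period $t$ on is then at most zero.

The coalition knows its members' debts, so it knows whether its intended reports lead to $A$. Consider the deviation in which, on $A$, all its members pace from period $t$ on. The coalition is then never watched. By Lemmas~\ref{lem:book} and~\ref{lem:pace}, each member's expected rent from $t$ on is at least $3W/2-\kappa W/n\ge W/2$. The deviation is strictly profitable, a contradiction.

\emph{Step 2: lies are rare.} By Step 1, Lemma~\ref{lem:book}(b) applies in every period. Summing it gives
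\[
\E\sum_t\delta^tv_{it}\le\E V_{i0}-\frac1n\,\E\sum_t\delta^tK_{it}.
\]
If all members of a coalition $C$ pace from period $0$, it earns at least $\sum_{i\in C}(\E V_{i0}-\kappa W/n)$. The values $V_{i0}$ do not depend on strategies. Since this deviation is unprofitable,
\[
\sum_{i\in C}\E\sum_t\delta^tK_{it}\le|C|\,\kappa W .
\]
Finally, $K_{it}\ge[v_{it}]_++k\,\one[s_{it}\ne m_{it}]$. Summing over coalitions gives $\Phi+k\Psi\le\kappa rW=8\kappa\sqrt{rH}$. \qed

\subsection{Proof of Theorem~\ref{thm:coal}(b) and (c)}

\emph{Part (b).} Let all members of a coalition always report $m^+$. The period-$t$ audits are then independent of their period-$t$ types. Each audit of a member costs the coalition $\mu(1+k)$ in expectation. Its expected rent per period is thus at least $\ell\mu-B\mu(1+k)$. Its equilibrium rent is at least as large, and $[v]_+\ge v$. Summing over coalitions gives the bound, which is positive because $B<B_\ell$ means $B<\ell/(1+k)$.

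\emph{Part (c).} Take $W=8\sqrt{H/r}$ and keep a watch list with $\ell$ places. A user who overdraws takes a free place at once and permanently, with ties broken by index. When $j$ users are listed, audit $\lceil j/(1+k)\rceil$ of them uniformly at random. While $j<\ell$, also hold the spot check and update the debts of the unlisted users. This takes at most $B_\ell+1$ audits.

Fix a partition and consider the restricted game in which overdrawing is forbidden. It has an equilibrium. Pacing is allowed in it, so Step 2 of Appendix~\ref{pf:main} shows that this equilibrium satisfies \eqref{eq:main}. Extend the strategies to the full game by pacing at all new information sets. We show that no coalition $C$ gains from a strategy that overdraws.

Fix such a strategy, and condition on $\F_t$ on the event that its first overdraft occurs in period $t$. Outsiders never overdraw. Hence every member who overdraws is listed, and the ledger runs as long as some member is unlisted. For $i\in C$, sum Lemma~\ref{lem:book}(b) from period $t$ until she overdraws, if ever. At that time her book value is positive and her expected future rent is at most zero. So her expected rent from $t$ on is at most $V_{it}$. For a member who overdraws in period $t$, it is at most $0\le V_{it}-3W/2$.

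The coalition therefore earns at most $\sum_{i\in C}V_{it}-3W/2$ from $t$ on. If all members pace from $t$ instead, it earns at least $\sum_{i\in C}V_{it}-\ell\kappa W/n\ge\sum_{i\in C}V_{it}-W$. Making this switch just before the first overdraft produces a strategy of the restricted game that is at least as good. No such strategy is a profitable deviation. \qed

\subsection{Proof of Theorem~\ref{thm:honest}(a)}

Let $d^\circ_{it}$ be the sequence that \eqref{eq:debt} generates from truthful reports, continued forever. Let $T$ be the first $t$ at which $d^\circ_{it}>W$ for some $i$, with $\delta^T=0$ if there is none. This stopping time does not depend on strategies.

\emph{Step 1: $\E\delta^T\le r/n$.} Put $\nu=rW$ and fix $i$. For $t<T$ we have $d^\circ_{i,t+1}\le W+1$. Using \eqref{eq:param} and $\eps\mu_t\ge3\nu$,
\[
d^\circ_{i,t+1}=[d^\circ_{it}+z_t-\eps\mu_t]_++rd^\circ_{i,t+1}\le\max\{1,\;d^\circ_{it}+z_t-\nu\}.
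\]
Let $A_{is}$ be the event that $\sum_{\tau=s}^{t-1}(z_\tau-\nu)\ge W-1$ for some $t>s$. If $d^\circ_{iT}>W$, then $A_{is}$ occurs for the last $s<T$ with $d^\circ_{is}\le1$. Hence $\delta^T\le\sum_{i,s}\delta^s\one[A_{is}]$.

Let $\theta=\nu/(16H)$, so that $\theta\le1$ and $1+\theta Z_t\in[\frac12,\frac32]$. From $e^{\theta z_t}\le1+\theta z_t+\theta^2$ and \eqref{eq:Z},
\begin{align*}
\E\big[e^{\theta z_t}(1+\theta Z_{t+1})\,\big|\,\F_t\big]
&\le1+\theta Z_t+2\theta rH+4\theta^2H\\
&\le(1+\theta Z_t)\big(1+\theta(4rH+8\theta H)\big)\le(1+\theta Z_t)e^{\theta\nu}.
\end{align*}
The last step uses $4rH\le\nu/2$ and $8\theta H=\nu/2$. Thus $(1+\theta Z_t)\exp\big(\theta\sum_{\tau=s}^{t-1}(z_\tau-\nu)\big)$ is a nonnegative supermartingale for $t\ge s$. The maximal inequality gives
\[
\PP(A_{is})\le3e^{-\theta(W-1)}\le3e^{-rW^2/(20H)}\le3(r/n)^3 .
\]
So $\E\delta^T\le3(r/n)^2\le r/n$, because $n\ge\kappa\ge6$.

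\emph{Step 2: nobody overdraws before $T$.} A strategic user who is told that nobody has overdrawn earns at most zero from then on if she overdraws. She earns at least $W/2$ if she paces. In equilibrium the first user to overdraw is therefore almost surely honest, and an honest user cannot overdraw before $T$.

\emph{Step 3: lies are rare.} Sum Lemma~\ref{lem:book}(b) over $t<T$, and use $V_{iT}\ge0$ and $v_{it}\le1$. This gives
\[
\E\Big[\sum_t\delta^tv_{it}\,\Big|\,\F_0\Big]\le V_{i0}-\frac1n\E\Big[\sum_{t<T}\delta^tK_{it}\,\Big|\,\F_0\Big]+\frac1r\E[\delta^T\mid\F_0].
\]
Compare with pacing on the event that $i$ is strategic, and note that $K_{it}=0$ if she is honest. We obtain $\E\sum_{t<T}\delta^tK_{it}\le\kappa W+n\E\delta^T/r\le\kappa W+1$. The periods $t\ge T$ add at most $(1+k)\E\delta^T/r\le1$. Therefore
\[
\Phi+k\Psi\le\kappa rW+2r\le9\kappa\sqrt{rH\ln(n/r)} .
\]
This proves part (a). \qed

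\subsection{Proof of Theorem~\ref{thm:honest}(b)}

This proof and that of Theorem~\ref{thm:lower} share some notation. Let $\beta=\delta^h$, $G=\sum_{t<h}\delta^t$ and $J=\lceil1/(2rh)\rceil$. Since $rh\le1/4$ and $\delta^t\ge1-rt$,
\begin{equation}\label{eq:blocks}
\tfrac34h\le G\le h,\qquad \tfrac1{2rh}\le J\le\tfrac1{rh},\qquad \beta^j\ge\tfrac12\ \ (j<J),\qquad \delta^t\ge\tfrac14\ \ (t<Jh).
\end{equation}

Let $N=n/B\ge r^{-2}$ and $\theta=\min\{q_0,\sqrt{q_0\ln N/(8J)}\}$. Obtain $q'$ from $q$ by moving mass $\theta$ from $m^-$ to $m^+$. Consider the following deviation for a strategic user $i$. For each of the first $J$ blocks she independently draws a fake type from $q'$, and she reports it during that block. After her first audit, or after these $J$ blocks, she is truthful forever.

Let $\pi_i$ be the probability that she is audited in the first $J$ blocks under this deviation. Let $\pi_i^0$ be the same probability when the fake types are drawn from $q$. Nothing reveals her true type before the first audit, so $\pi_i^0$ equals her equilibrium probability of an audit in these blocks given that she is honest. Hence $\frac12\sum_i\pi^0_i\le BJh\le B/r$, and the average of $\pi_i^0$ is at most $2N^{-1/2}$.

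The likelihood ratio of the $J$ fake types has second moment at most $(1+2\theta^2/q_0)^J\le N^{1/4}$ under $q$. The Cauchy--Schwarz inequality gives $\pi_i\le N^{1/8}\sqrt{\pi_i^0}$. By concavity,
\[
\frac1n\sum_i\pi_i\le\sqrt2\,N^{-1/8}\le\sqrt2\,r^{1/4}\le\frac12 .
\]

For a block $j<J$ that starts before her first audit, call $G$ times the difference between her fake and true benefits her \emph{nominal gain}. Given that no audit has yet occurred, its mean is $G\theta$. Her rent in the block equals the nominal gain unless she is audited in it. In that case it is lower by at most $h+k$, and this happens at most once. The deviation therefore earns at least $(1-\pi_i)\theta GJ/2-(h+k)$.

A strategic user earns at least this much in equilibrium, and each user is strategic with probability $1/2$. By \eqref{eq:blocks},
\[
\Phi\ge\frac r2\Big(\frac{\theta GJ}4-(1+k)h\Big)\ge\frac{3\theta}{64}-\frac{(1+k)rh}2 .
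\]
Let $\xi=\min\{1,\sqrt{rh\ln N}\}\ge\sqrt{rh}$. Then $\theta\ge q_0\xi/3$, and the hypothesis on $rh$ gives $(1+k)rh/2\le q_0\xi/128$. Thus $\Phi\ge q_0\xi/128$.

For the last assertion, the deviating user feeds the fake types to her equilibrium strategy. Now $\pi_i^0$ is her equilibrium probability of an audit in the first $J$ blocks, so it obeys the same bound. Since $q'$ is absolutely continuous with respect to $q$, she almost surely claims at least the benefit of her fake type until she switches to the truth. The same lower bound on her rent follows. \qed

\subsection{Proof of Proposition~\ref{prop:nocommit}}

Take $g=\mu$ and $W=8/\sqrt r$. The public state consists of the debts and at most one watched user. In each period the administrator audits the watched user and a user $I_t$ drawn publicly after the reports. The ledger never stops. If some unwatched users overdraw, the lowest-indexed one immediately replaces the watched user. The released user and the other overdrawing users start the next period with zero debt. If the administrator ever departs from these audits, all players switch forever to a fixed sequential equilibrium of the one-period game. Repeating it is an equilibrium because types are independent over time.

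The watched user reports truthfully. An unwatched user follows an optimal stationary policy for the decision problem in which nobody else ever overdraws. Its state is her debt and type, and such a policy exists because actions are finite and rewards are bounded and discounted. From any debt in $[0,W+1]$, overdrawing yields at most zero and pacing yields at least $W/2$, provided that $n\ge\kappa$. So this policy never overdraws. After every history, therefore, no further overdraft is expected, and both kinds of user are best responding. Step 2 of Appendix~\ref{pf:main} gives the stated bound.

It remains to check one-period deviations of the administrator, whose loss is the entitlements plus the rents plus the audit costs. Whatever its beliefs, a deviation gains at most $2(1+k+c)$ in the current period. If it conforms, each unwatched user's expected rent from the next period on is at most her expected book value, which is at most $\eps\mu/r=3W$. The discounted audit costs are at most $2c/r$. If it deviates, Proposition~\ref{prop:static} shows that the total rent from the next period on is at least $(n\mu-2(1+k)/q_0)/r$. Conforming is thus optimal when
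\[
\frac\delta r\Big(n\big(\mu-24\sqrt r\big)-\frac{2(1+k)}{q_0}-2c\Big)\ge2(1+k+c).
\]
This holds if $24\sqrt r\le\mu/2$ and $n$ exceeds a constant that depends only on $(f,q,k,c)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the notation of \eqref{eq:blocks}. Fix a policy, an equilibrium and a user $i$. Let $\HH_j$ be her information just before she draws her type for block $j$, and let $A_j$ be the event that she is audited in that block. Define
\[
R_j=\sum_{t<h}\delta^tv_{i,jh+t},\qquad
w_j=\E\Big[\sum_{l\ge j}\beta^{l-j}R_l\,\Big|\,\HH_j\Big],\qquad
X_j=R_j+\beta w_{j+1},\qquad
\alpha_j=\PP(A_j\mid\HH_j).
\]
Then $\E[X_j\mid\HH_j]=w_j$. Also $w_j\ge0$ almost surely, since she can switch to the truth. Let $F_i=\E\sum_t\delta^t[v_{it}]_+$. Because $\E w_0\ge0$, the negative parts of her rents total at most $F_i$ in discounted expectation. Hence
\begin{equation}\label{eq:F}
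\sum_j\beta^j\E|R_j|\le2F_i,\qquad \beta^j\E w_j\le F_i .
\end{equation}

\emph{Step 1: when audits are unlikely, rents must vary.} Write $\E^\pm$ and $\PP^\pm$ for conditioning on $\HH_j$ and on type $m^\pm$ in block $j$. Type $m^-$ can behave as type $m^+$ would. If she is audited in the block, she loses $k$ and switches to the truth, and her earlier rents in the block were nonnegative. If she is not audited, she continues forever as though her type had been $m^+$, and earns $G$ more rent than that type. Equilibrium therefore requires, almost surely,
\[
\E^-[X_j]\ge\E^+\big[\one_{A_j^c}(X_j+G)\big]-k\,\PP^+(A_j).
\]
Subtracting $w_j$ from both sides and rearranging gives
\[
\E^-|X_j-w_j|+\E^+|X_j-w_j|\ge G-(G+k+w_j)\,\PP^+(A_j).
\]
Each of the two types has probability at least $q_0$, and $q_0\PP^+(A_j)\le\alpha_j$. So
\begin{equation}\label{eq:vary}
\E\big[|X_j-w_j|\,\big|\,\HH_j\big]\ge q_0G-(G+k+w_j)\,\alpha_j .
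\end{equation}
Let $M=(1+k)\sqrt{h/r}\ge G+k$. Call block $j$ \emph{good} if $w_j\le M$ and $\alpha_j\le q_0G/(4M)$. In a good block the right side of \eqref{eq:vary} is at least $q_0G/2$.

\emph{Step 2: when fraud is small, rents cannot vary often.} Define $\psi$ on $\mathbb R$ and $\chi$ on $[0,\infty)$ by
\[
\psi(0)=\psi'(0)=\chi(0)=\chi'(0)=0,\qquad \psi''=\tfrac1M\one_{[-M,2M]},\qquad \chi''=\tfrac1M\one_{[0,M]} .
\]
Then $\psi$ is convex, nonnegative and $2$-Lipschitz, and $\chi$ is convex and increasing. For $w\in[0,M]$ and every $y$,
\[
\psi(w+y)\ge\psi(w)+\psi'(w)y+\chi(|y|).
\]
By Jensen's inequality, $\E[\psi(X_j)\mid\HH_j]-\psi(w_j)$ is always nonnegative. In a good block it is at least $\chi(q_0G/2)=q_0^2G^2/(8M)$. On the other hand, $\psi(X_j)\le2|R_j|+\psi(\beta w_{j+1})\le2|R_j|+\beta\psi(w_{j+1})$. Summing with weights $\beta^j$, telescoping and using \eqref{eq:F}, we get
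\begin{equation}\label{eq:count}
\frac{q_0^2G^2}{8M}\sum_j\beta^j\,\PP(j\text{ is good})\le4F_i .
\end{equation}

\emph{Step 3: most early blocks are good.} Suppose that $\Phi+h\rho<c_0\sqrt{rh}$. The average of the $F_i$ is then $F=\Phi/r<c_0\sqrt{h/r}\le c_0M$. Choose a user and a block $j<J$ uniformly at random. By \eqref{eq:blocks} and \eqref{eq:F},
\[
\E w_j\le2F\le2c_0M,\qquad \E\alpha_j\le\frac{4\rho}{rJ}\le8h\rho\le8c_0\sqrt{rh}.
\]
By Markov's inequality, the block fails to be good with probability at most
\[
2c_0+8c_0\sqrt{rh}\cdot\frac{4M}{q_0G}\le2c_0+\frac{43c_0(1+k)}{q_0}\le\frac12 .
\]
Averaging \eqref{eq:count} over users now gives
\[
F\ge\frac14\cdot\frac{q_0^2G^2}{8M}\cdot\frac J4\ge\frac{9q_0^2}{4096(1+k)}\sqrt{h/r}>c_0\sqrt{h/r},
\]
a contradiction. \qed

\end{document}
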